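# Graph Contextualization with Logarithmically Many Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method `pairGraphText` co-clusters a bipartite graph with the help of text on its nodes. Its consistency theorem requires order $N\ln N$ edges, independent words, and a small weight on the text. We prove a mis-clustering bound that has no degree condition, allows dependent words, covers large weights, and is exponentially small in the text signal. With vocabularies of sizes $M_C$ and $M_P$ and signals of constant strength, $C\ln(M_CM_P)$ edges in the whole graph suffice. When the irrelevant words are independent of the relevant ones, we also find the exact threshold, which consists of three inequalities between vocabulary sizes and information in the graph. Inside this region, a polynomial-time refinement performs as well as an oracle that knows the relevant words. Outside it, no method beats chance on both sides of the graph.

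## 1. Introduction

The text of an online discussion supports many partitions of its participants: by issue, by party, by dialect, by tone. The network of who responds to what can indicate which partition matters. Zhang, Poux-Berthe, Wells, Koc-Michalska and Rohe (2018) built `pairGraphText` on this idea, extending the covariate-assisted spectral clustering of Binkiewicz, Vogelstein and Rohe (2017). Their method keeps the pairs of words that are correlated along edges and clusters the nodes with those pairs. They proved it consistent when degrees grow faster than $\ln N$.

Much sharper results are now known for blockmodels with covariates. They include weak recovery thresholds (Deshpande et al., 2018; Lu and Sen, 2020; Gong, Huang and Li, 2026) and optimal error exponents or exact recovery thresholds (Abbe, Fan and Wang, 2022; Braun, Tyagi and Biernacki, 2022; Asadi et al., 2026). These works do not ask the graph to choose among competing cluster structures in the covariates. Hu and Wang (2024) allow sparse communities and nodes with mis-specified covariates, but their theorem takes the dimension fixed and needs some degrees of order $\ln N$.

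A second line of work uses the network to select covariates. Shen and Wang (2025) screen covariates against a spectral embedding of the network. Crenshaw, Zhang and Onnela (2026) apply a group lasso with estimated latent positions. Both rely on estimates for individual nodes, about which the graph says little when most nodes are isolated.

In this paper, we determine how much graph is needed to contextualize the text. Theorem 1 bounds the error of `pairGraphText` on every graph. Theorem 2 deduces that the required number of edges is logarithmic in the vocabulary size, so the average degree may vanish. Theorems 3 and 4 give the exact threshold for general block matrices at every edge density, under stronger assumptions on the text. To our knowledge, neither the logarithmic edge count nor the threshold was known for this problem.

The main obstacle is that such a sparse Laplacian is far from its expectation in spectral norm. We therefore condition on the graph and use only its sums over blocks. For the exact threshold, we treat competing partitions as codewords and the graph as a channel with two senders. The resulting region has the form of the multiple-access capacity region (Ahlswede, 1971; Liao, 1972). Abbe and Sandon (2015) drew an earlier analogy between blockmodels and channel coding. Logarithmic sample sizes for finding a correlated pair are familiar from the light bulb problem (Valiant, 1988), and lists of candidate clusterings appear in Balcan, Blum and Vempala (2008).

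Section 2 reviews the setting and Section 3 gives the algorithms. Section 4 proves consistency and Section 5 gives the threshold. Section 6 compares the guarantees, and Section 7 discusses their limits. All proofs are in the supplementary material at the end.

## 2. Background and key summaries of the problem

### 2.1 The communication network

The matrix $A\in\{0,1\}^{N_C\times N_P}$ links citizens to posts. Their words are recorded in $X\in\mathbb R^{N_C\times M_C}$ and $Y\in\mathbb R^{N_P\times M_P}$. The regularized Laplacian is $L=D_C^{-1/2}AD_P^{-1/2}$, where $D_C$ holds the row degrees plus their average $\tau_c$, and $D_P$ holds the column degrees plus their average $\tau_p$. It satisfies $\|L\|\le1$, where $\|\cdot\|$ is the spectral norm.

Citizen $i$ has a label $z_i\in[K_C]$ and post $j$ has a label $w_j\in[K_P]$, with $K_C,K_P\ge2$ fixed. The membership matrices are $Z_C$ and $Z_P$. We write $\mathcal M_C$ and $\mathcal M_P$ for the sets of mis-clustered nodes, after the best permutation of labels.

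### 2.2 The existing guarantee

Let $\delta$ be the smallest regularized expected degree and $\lambda_K$ the $K$th singular value of the population similarity matrix. Zhang et al. (2018) bound the mis-clustering rate by $O(K\ln(N/\epsilon)/(\lambda_K^2\delta))$. They assume independent covariate entries, an upper bound on the text weight $h$, a large enough threshold, and
$$\delta>3\ln(2N)+3\ln(8/\epsilon).$$
In their Facebook data, 92,226 citizens wrote 594,685 comments. This gives $\delta<13$, while the right side exceeds 36. Their analysis of those data also uses $h=\infty$, which the theorem excludes.

## 3. Graph contextualization with `pairGraphText`

### 3.1 Selecting pairs of words

Let $H$ denote the centering projection of the appropriate size, and put $\tilde X=HX$ and $\tilde Y=HY$.

**Algorithm 1 (`pairGraphText`).** Input: $A,X,Y$, the number of clusters $K$, a rank $r$, a weight $h$, and a threshold $\omega$.

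1. Compute the call-response matrix $W=\tilde X^TL\tilde Y$. Form $T$ by setting to zero every entry with $|W_{kl}|\le\omega$.
2. Put $S=L+h\tilde XT\tilde Y^T$. For $h=\infty$, put $S=\tilde XT\tilde Y^T$.
3. Compute the top $r$ left and right singular vectors $U_C,U_P$ of $S$. Scale their nonzero rows to unit length.
4. Apply $k$-means with $K$ centroids to the rows of each matrix.

We threshold absolute values. We also allow $r=K-1$ besides the original $r=K$, because centering removes one dimension from the text. In Step 4, any constant-factor approximation that assigns each row to its nearest centroid is allowed.

### 3.2 Selecting pairs of topics

To reach the exact threshold, we pool correlated words before consulting the graph. For labelings $u,v$ and a matrix $q$, let $P_{u,v,q}$ be the law of a graph with independent edges of probabilities $q_{u_iv_j}$.

**Algorithm 2.** Input: $A,X,Y$, a clustering routine, and for each side a level $\vartheta$ and a minimum size ($t_C$ or $t_P$, which may be 1).

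1. Join two citizen-words when their sample correlation exceeds $\vartheta$ in absolute value. Call each connected component with at least $t_C$ words a *topic*. Do the same for posts.
2. Run the routine on the columns of each topic. This gives candidate labelings $u$ of the citizens and $v$ of the posts.
3. Return the pair of topics, with its labelings, that maximizes $\operatorname{score}(u,v)=\max_q\ln P_{u,v,q}(A)$.

Step 1 is correlation thresholding (Bickel and Levina, 2008), and the score is the profile likelihood of Bickel and Chen (2009). The maximizing $q$ is the matrix of empirical block densities. There are at most $M_CM_P$ scores, so the algorithm takes polynomial time whenever the routine does.

## 4. Statistical consistency of `pairGraphText`

We extend the Node Contextualized Stochastic co-Blockmodel (NC-ScBM) to dependent words.

**Definition 1.** Given the labels, $A$ has law $P_{z,w,B}$, and
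$$X=Z_CE_C+\Xi,\qquad Y=Z_PE_P+\Upsilon .$$
A citizen-word is *aligned* if its column of $E_C$ is not constant. The aligned words form a set $\mathcal V_C$ of size $s_C$. Given the labels, $A$ and all rows of $\Xi$ and $\Upsilon$ are independent, and
$$\mathbb E\exp(\Xi_{i\cdot}u)\le\exp(\|u\|^2/2)$$
for every $u$ supported on $\mathcal V_C$ or on a single word. The same holds for posts, with $\mathcal V_P$ and $s_P$.

After rescaling, this includes independent sub-gaussian entries. The unaligned words of a node may depend arbitrarily on each other and on the noise in its aligned words. In particular, they may form many clusterings as strong as the true one.

The proof has three steps:

1. thresholding removes every pair that involves an unaligned word;
2. each row of $U_C$ is a cluster center plus a text error and a graph error;
3. the text error is large for an exponentially small fraction of rows.

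Put $\mathcal X=HZ_CE_C$, $\mathcal Y=HZ_PE_P$ and $\bar W=\mathcal X^TL\mathcal Y$. For $\epsilon\in(0,1)$, let $\ell=\ln(6M_CM_P/\epsilon)$ and
$$\xi=3\ell+2\sqrt\ell\,\Big(\|L\|_F+\max_k\|L^T\mathcal X_{\cdot k}\|+\max_l\|L\mathcal Y_{\cdot l}\|\Big),$$
$$\psi=2\omega\sqrt{s_Cs_P},\qquad x=\|\mathcal X\|+\sqrt{N_C},\qquad y=\|\mathcal Y\|+\sqrt{N_P}.$$
Let $\mathcal L$ be the population Laplacian. Throughout, $\kappa\ge1$ is fixed. The positive constants $c,C$ depend only on $\kappa$, the numbers of clusters, the $k$-means approximation factor, and the label distributions when these are random.

**Theorem 1.** *In Definition 1, condition on the labels and the graph. Suppose $K_C=K_P=K$, every cluster holds at least a fraction $1/\kappa$ of its side, $s_C\le N_C$ and $s_P\le N_P$. Take either*

*(a) $r=K$ and $\bar L=\mathcal L$, or (b) $r=K-1$ and $\bar L=0$.*

*Let $\lambda>0$ be the $r$th singular value of $\bar L+h\mathcal X\bar W\mathcal Y^T$, and define*
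$$\Gamma_C=\frac{\lambda}{hy\sqrt{N_C}\,(\|\bar W\|+\psi)},\qquad \Gamma_P=\frac{\lambda}{hx\sqrt{N_P}\,(\|\bar W\|+\psi)}.$$
*For suitable constants $c_0,C_0$, assume*

1. *$\omega\ge\xi$;*
2. *$h\psi\,(xy+y\sqrt{s_CN_C}+x\sqrt{s_PN_P})\le c_0\lambda$;*
3. *$\min(\Gamma_C,\Gamma_P)\ge C_0$.*

*Then, with probability at least $1-\epsilon-e^{-N_C}-e^{-N_P}-e^{-c\Gamma_C^2}-e^{-c\Gamma_P^2}$, Algorithm 1 satisfies*
$$\frac{|\mathcal M_C|}{N_C}\le C\frac{\|L-\bar L\|^2}{\lambda^2}+e^{-c\Gamma_C^2},\qquad \frac{|\mathcal M_P|}{N_P}\le C\frac{\|L-\bar L\|^2}{\lambda^2}+e^{-c\Gamma_P^2}.$$
*For $h=\infty$ in case (b), set $h=1$ in the definitions and assumptions and delete the first term of each bound.*

**Remark.** Case (a) treats the regime of Zhang et al. (2018). There $\|L-\mathcal L\|^2=O(\ln(N/\epsilon)/\delta)$ (Rohe, Qin and Yu, 2016), so the first term is their rate, and the text noise adds only an exponentially small term. Our conditions on $h$ and $\omega$ use different norms from theirs, so the assumptions are not literally nested. In case (b), the first term is at most $C/\lambda^2$ on every graph, and $\lambda$ is proportional to $h$.

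We now evaluate case (b). From here on, the labels are independent draws from fixed positive distributions $\pi_C$ and $\pi_P$, and $N_C,N_P\to\infty$. Put
$$p=\pi_C^TB\pi_P,\qquad m=pN_CN_P,\qquad n_*=\min(m,N_C,N_P).$$
Thus $m$ is the expected number of edges. Let $\beta,\Delta_C,\Delta_P$ be the $(K-1)$th singular values of
$$B/p-\mathbf 1\mathbf 1^T,\qquad E_C^\circ=E_C-\mathbf 1\pi_C^TE_C,\qquad E_P^\circ=E_P-\mathbf 1\pi_P^TE_P .$$
The signal per aligned word is $\rho=\min(\Delta_C/\sqrt{s_C},\Delta_P/\sqrt{s_P})$.

**Theorem 2.** *In Definition 1, let $K_C=K_P=K$, $s_C\le N_C$ and $s_P\le N_P$. Assume*

1. *expected degrees are equal across clusters: $B\pi_P=p\mathbf 1$ and $B^T\pi_C=p\mathbf 1$;*
2. *each of the three matrices above has norm at most $\kappa$ times its $(K-1)$th singular value, and the entries of $E_C^\circ$ and $E_P^\circ$ lie in $[-\kappa,\kappa]$;*
3. *$\Delta_C,\Delta_P\to\infty$ and $n_*\beta^2\rho^6\ge C\ln(M_CM_P)$.*

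*Run Algorithm 1 with $h=\infty$, $r=K-1$, and*
$$\omega=3\ell+6\kappa\sqrt\ell\,(\|L\mathbf 1\|+\|L^T\mathbf 1\|),\qquad \ell=2\ln(M_CM_P).$$
*Then, with probability tending to one,*
$$|\mathcal M_C|/N_C\le e^{-c\Delta_C^2},\qquad |\mathcal M_P|/N_P\le e^{-c\Delta_P^2}.$$

**Remark.** If $\beta$ and $\rho$ are bounded below and $\ln(M_CM_P)=o(\min(N_C,N_P))$, the requirement on the graph is just $m\ge C\ln(M_CM_P)$. The fraction of isolated nodes may then tend to one. Every citizen is nevertheless clustered correctly once $\Delta_C^2\ge C\ln N_C$.

## 5. The exact threshold

**Definition 2.** The pairs $(z_i,X_{i\mathcal V_C})$ are i.i.d., and so, independently, are the pairs $(w_j,Y_{j\mathcal V_P})$. Given these, $A$ has law $P_{z,w,B}$. The other columns of $X$ and $Y$ are arbitrary vectors, random or fixed, that are jointly independent of all the preceding variables.

Here $K_C$ and $K_P$ may differ, and we assume nothing about the rank of $B$ or the equality of degrees. Write $\operatorname{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, and define
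$$J(q)=N_CN_P\sum_{a,b}\pi_{C,a}\pi_{P,b}\operatorname{kl}(B_{ab}\|q_{ab}),$$
$$q^0_{ab}=p,\qquad q^C_{ab}=(B^T\pi_C)_b,\qquad q^P_{ab}=(B\pi_P)_a .$$
Put $I=J(q^0)$, $I_C=J(q^C)$ and $I_P=J(q^P)$. These measure the information in the graph about both labelings, about the citizens given the posts, and about the posts given the citizens. We use the following conditions.

- **(G)** $\max B\le\kappa\min B$, $\ \max B\le1-1/\kappa$, $\ I\le\kappa\min(I_C,I_P)$, and $I\to\infty$.
- **(T1)** Each aligned word, once standardized, is sub-gaussian with variance proxy at most $\kappa$. On each side, $M\ge2$ and $N\vartheta^2/\ln M\to\infty$ with $\vartheta\le1/2$. Joining the aligned words whose population correlation is at least $2\vartheta$ in absolute value gives a connected graph.
- **(T2)** On each side, the routine has mis-clustering rate $o_P(1)$ when given exactly the aligned columns.

**Theorem 3.** *In Definition 2, assume (G), (T1) and (T2). Let $t_C\le s_C$ and $t_P\le s_P$, and put $R_C=\lfloor M_C/t_C\rfloor$ and $R_P=\lfloor M_P/t_P\rfloor$. Suppose that, for a fixed $\eta>0$,*
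$$(1+\eta)\ln R_C\le I_C,\qquad(1+\eta)\ln R_P\le I_P,\qquad(1+\eta)\ln(R_CR_P)\le I .$$
*Then, with probability tending to one, Algorithm 2 selects exactly $\mathcal V_C$ and $\mathcal V_P$. Its labelings then equal those of the oracle that runs the routine on the aligned words.*

**Remark.** Any guarantee for the oracle therefore transfers. For example, suppose the aligned noise is standard Gaussian, $s_C=O(N_C)$, and the smallest distance $d$ between cluster means diverges. Löffler, Zhang and Zhou (2021, Theorem 2.1) show that their spectral routine then has rate at most $\exp\{-(1-o(1))d^2/8\}$ with probability tending to one. This is the minimax exponent for the Gaussian mixture, and Algorithm 2 inherits it.

For the converse, fix $\gamma>0$. Call a labeling of the citizens *informative* if, after some permutation, it agrees with $z$ on at least a fraction $\max_a\pi_{C,a}+\gamma$ of them. Define this likewise for posts.

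**Theorem 4.** *Assume (G), $\ln M_C=o(N_C)$ and $\ln M_P=o(N_P)$. Fix any law for the aligned words, and put $R_C=\lfloor M_C/s_C\rfloor$ and $R_P=\lfloor M_P/s_P\rfloor$. There are unaligned words and a random placement of the aligned columns such that Definition 2 holds given the placement, and the following is true. For every fixed $\eta>0$ and every estimator $(\hat z,\hat w)$, even one that knows all parameters except the placement:*

1. *if $\ln R_C\ge(1+\eta)I_C$, then $\mathbb P(\hat z\text{ is informative})\to0$;*
2. *if $\ln R_P\ge(1+\eta)I_P$, then $\mathbb P(\hat w\text{ is informative})\to0$;*
3. *if $\ln(R_CR_P)\ge(1+\eta)I$, then $\mathbb P(\hat z\text{ and }\hat w\text{ are both informative})\to0$.*

**Remark.** Theorems 3 and 4 match, including constants, when $t_C=s_C$ and $t_P=s_P$. They also match with $t_C=t_P=1$ when $s=M^{o(1)}$ on each side. If the aligned words are as in Theorem 2, the construction satisfies Definition 1 after a constant rescaling. Since $I=O(m)$, the order $\ln(M_CM_P)$ in the remark after Theorem 2 is then optimal whenever $s\le M^{1-c}$ on each side.

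## 6. Comparison analysis

Take two equally likely clusters, $N$ nodes and $M$ words on each side, with $\ln M=o(N)$. Let the edge probabilities be $p(1\pm b)$, with $b\in(0,1)$ fixed, $p\to0$ and $m\to\infty$. Let $s\to\infty$ aligned words have fixed means $\pm\mu$ and independent standard Gaussian noise, where $s\le N$ and $s=M^{o(1)}$. Then $I=I_C=I_P\sim m\phi(b)$, where
$$\phi(b)=\tfrac12\{(1+b)\ln(1+b)+(1-b)\ln(1-b)\}.$$

| Result | Unaligned words | Expected edges $m$ | Mis-clustering rate |
|---|---|---|---|
| Zhang et al., with $\lambda_K\asymp1$ | independent entries | $\gg N\ln N$ | $O(N\ln N/m)$ |
| Theorem 2 | dependent, Definition 1 | $\ge C\ln M$ | $e^{-cs}$ |
| Theorem 3 | arbitrary, Definition 2 | $\ge(2+\eta)\ln M/\phi(b)$ | $e^{-(1-o(1))s\mu^2/2}$ |
| Theorem 4 | competing topics | $\le(2-\eta)\ln M/\phi(b)$ | chance level on some side |

Near this threshold, neither source of data is useful alone. The graph touches a vanishing fraction of the nodes. The text in Theorem 4 offers $M^{1-o(1)}$ partitions with identical distributions.

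## 7. Discussion

When the text separates the clusters, the graph only has to identify the right words. The cost of doing so is set by the vocabulary rather than by the number of nodes.

Some gaps remain. We do not claim that the constants in Theorem 2, or its dependence on $\rho$, are optimal. The exact threshold assumes that the aligned words form one correlated group that is independent of the other words. We have not determined the constant for topics that share words.

## Supplementary material: proofs

### S1. Proof of Theorem 1

**Lemma 1.** *With probability at least $1-\epsilon$, $\max_{k,l}|W_{kl}-\bar W_{kl}|\le\xi$.*

*Proof.* Let $a=\Xi_{\cdot k}$ and $b=\Upsilon_{\cdot l}$. These are independent vectors with independent sub-gaussian coordinates. With $Q=HLH$,
$$W_{kl}-\bar W_{kl}=\mathcal X_{\cdot k}^TLHb+a^THL\mathcal Y_{\cdot l}+a^TQb .$$
The first two terms exceed $\sqrt{2\ell}\|L^T\mathcal X_{\cdot k}\|$ and $\sqrt{2\ell}\|L\mathcal Y_{\cdot l}\|$ in absolute value with probability at most $2e^{-\ell}$ each.

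For the third, let $g$ be standard Gaussian. Since $\|Q\|\le1$, for $t^2\le1/2$ we have
$$\mathbb Ee^{ta^TQb}\le\mathbb Ee^{t^2\|Qb\|^2/2}=\mathbb Ee^{tg^TQb}\le\mathbb Ee^{t^2\|Q^Tg\|^2/2}\le e^{t^2\|L\|_F^2}.$$
Taking $t=\min(\sqrt\ell/\|L\|_F,1/\sqrt2)$ gives $|a^TQb|\le2\sqrt\ell\|L\|_F+3\ell$, except with probability $2e^{-\ell}$. A union bound finishes the proof. ∎

We treat the citizens and write $N=N_C$; the posts are symmetric. Let $\nu=\|L-\bar L\|$. For $h=\infty$, take $h=1$ and replace $L-\bar L$ by zero below. We may assume that $\nu/\lambda$ is below a small constant, since otherwise the bound is trivial.

*Step 1: thresholding.* The matrix $\bar W$ is supported on $\mathcal V_C\times\mathcal V_P$. On the event of Lemma 1, assumption 1 shows that $T$ also vanishes outside this set, and that $|T_{kl}-\bar W_{kl}|\le2\omega$. Hence $\|T-\bar W\|\le\psi$, and we may delete all unaligned columns.

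For unit vectors $u,v$, the variable $u^T\Xi v$ is now sub-gaussian with proxy 1. A union bound over $1/4$-nets, containing at most $9^{N+s_C}\le81^N$ pairs, gives $\|\Xi\|\le8\sqrt N$ except with probability $e^{-N}$. Likewise $\|\Upsilon\|\le8\sqrt{N_P}$, so $\|\tilde Y\|\le8y$.

*Step 2: the singular vectors.* We have
$$S-(\bar L+h\mathcal X\bar W\mathcal Y^T)=(L-\bar L)+h\mathcal X(T-\bar W)\mathcal Y^T+hH\Xi T\tilde Y^T+h\mathcal XT\Upsilon^TH .$$
Its norm is at most $\nu+c_0\lambda+C\lambda(\Gamma_C^{-1}+\Gamma_P^{-1})\le\lambda/2$. By Weyl's inequality, the diagonal matrix $\Sigma$ of the top $r$ singular values of $S$ satisfies $\|\Sigma^{-1}\|\le2/\lambda$.

Let $U_C,U_P$ denote the singular vectors before their rows are scaled. Define
$$G=hT\tilde Y^TU_P\Sigma^{-1},\qquad F=(L-\bar L)U_P\Sigma^{-1}.$$
Then $U_C=SU_P\Sigma^{-1}=\bar LU_P\Sigma^{-1}+\tilde XG+F$. The rows of $\bar L$, $\mathcal X$ and $\Xi-H\Xi$ are constant on clusters. Therefore, for some $K\times r$ matrix $\Theta$ with rows $\theta_a$,
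$$U_C=Z_C\Theta+\Xi G+F,\qquad\|\Xi G\|+\|F\|\le\eta_0:=C(\Gamma_C^{-1}+\nu/\lambda). \tag{S1}$$
The choice of constants makes $\eta_0$ as small as we need.

In case (a), put $\Theta^+=\Theta$. In case (b), let $\Theta^+$ be $\Theta$ with the column $\mathbf 1/\sqrt N$ appended, and note that $\mathbf 1^TU_C=\mathbf 1^TF$. In both cases, the Gram matrix of $Z_C\Theta^+$ is within $C\eta_0$ of the identity.

Let $n_a$ be the cluster sizes. The matrix $\operatorname{diag}(\sqrt{n_a})\Theta^+$ is square and has this same Gram matrix, so its rows are also nearly orthonormal. This gives
$$\langle\theta_a,\theta_b\rangle=\frac{\mathbf 1\{a=b\}}{n_a}-\frac{\mathbf 1\{\text{case (b)}\}}N+O(\eta_0/N).$$
Hence $\|\theta_a\|^2\ge c/N$, and the unit vectors $\theta_a^*=\theta_a/\|\theta_a\|$ are at mutual distances at least 1.

*Step 3: $k$-means.* This step follows the usual argument (Lei and Rinaldo, 2015). The scaled rows satisfy
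$$\|U^*_{i\cdot}-\theta^*_{z_i}\|\le C\sqrt N\,\|\Xi_{i\cdot}G+F_{i\cdot}\|.$$
By (S1), the true partition has cost at most $CN\eta_0^2$, and so does the fitted one after enlarging $C$. The triangle inequality and $n_a\ge N/\kappa$ then place a fitted centroid within $C\eta_0\le1/10$ of each $\theta_a^*$. These $K$ centroids are distinct, so every row within $1/4$ of its $\theta^*_{z_i}$ is clustered correctly.

A mis-clustered citizen therefore has $\|F_{i\cdot}\|\ge c/\sqrt N$ or $\|\Xi_{i\cdot}G\|\ge c/\sqrt N$. The first alternative holds for at most $CN\|F\|_F^2\le CN\nu^2/\lambda^2$ citizens.

*Step 4: the text error.* Split $G=G_1+G_2$ according to $T=\bar W+(T-\bar W)$. The columns of $G_1$ lie in the row space of $\mathcal X$. This space is nonrandom and has dimension less than $K$; let $\Pi$ project onto it. By the definition of $\Gamma_C$ and assumption 2,
$$\sqrt N\|G_1\|\le C/\Gamma_C,\qquad\sqrt N\|G_2\|\le C\min(1/\Gamma_C,\ c_0/\sqrt{s_C}).$$
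For $c_0$ small, the second alternative thus implies
$$\|\Xi_{i\cdot}\Pi\|^2\ge c\Gamma_C^2\quad\text{or}\quad\|\Xi_{i\cdot}\|^2\ge\max(c\Gamma_C^2,8s_C). \tag{S2}$$
This event no longer involves $G$. A $k$-dimensional sub-gaussian vector $\zeta$ with proxy 1 satisfies
$$\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{\langle g,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{k/2}.$$
By assumption 3, (S2) therefore has probability at most $e^{-2c'\Gamma_C^2}$ for a constant $c'>0$. By Markov's inequality, it holds for at most $Ne^{-c'\Gamma_C^2}$ citizens, except with probability $e^{-c'\Gamma_C^2}$. ∎

### S2. Proof of Theorem 2

The boundedness assumptions give $\beta,\rho\le C$ and $M_C\ge s_C\ge c\Delta_C^2\to\infty$. Assumption 3 then gives $n_*\ge\ell$ and $n_*\beta^2\to\infty$. Put
$$g=\sqrt{\min(m,N_C)\min(m,N_P)}.$$

**Lemma 2.** *For a deterministic $\chi\in[g/3,g]$,*
$$Z_C^TLZ_P=\chi\{\operatorname{diag}(\pi_C)(B/p)\operatorname{diag}(\pi_P)+O_P(n_*^{-1/2})\}.$$

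*Proof.* Equal expected degrees make the $A_{ij}$ pairwise uncorrelated. The number of edges is therefore $\hat m=m(1+O_P(m^{-1/2}))$. Replacing $\tau_c,\tau_p$ by $\bar\tau_c=m/N_C$ and $\bar\tau_p=m/N_P$ multiplies the entries of $L$ by factors $1+O_P(m^{-1/2})$, uniformly. It suffices to treat the resulting matrix $L'$, whose entries are at most
$$\Lambda=\{(1\vee\bar\tau_c)(1\vee\bar\tau_p)\}^{-1/2}=g/m .$$

Condition on $z_i,w_j$ and $A_{ij}$. The rest of row $i$ and the rest of column $j$ have independent sums $D\sim\operatorname{Bin}(N_P-1,p)$ and $D'\sim\operatorname{Bin}(N_C-1,p)$. So $\mathbb E[Z_C^TL'Z_P]$ is the stated main term, with
$$\chi=m\,\mathbb E(1+D+\bar\tau_c)^{-1/2}\,\mathbb E(1+D'+\bar\tau_p)^{-1/2}.$$
Clearly $\chi\le g$, and Jensen's inequality gives $\chi\ge g/3$.

Adding an edge changes $L'$ by at most $2\Lambda$ in entrywise $\ell_1$ norm. Indeed, the new entry is at most $\Lambda$. Each of the $d_i$ existing entries in its row shrinks by at most $\Lambda/(2d_i)$, and likewise in its column.

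Write $A_{ij}=\mathbf 1\{U_{ij}\le B_{z_iw_j}\}$ with independent uniform $U_{ij}$. Resampling $U_{ij}$ changes $A_{ij}$ with probability $O(p)$. Resampling $z_i$ changes a block sum by at most $4\Lambda\,\#\{j:U_{ij}\le\max B\}$, and likewise for $w_j$. The Efron–Stein inequality bounds the variance of each block sum by
$$C\Lambda^2(m+m^2/N_C+m^2/N_P)\le Cg^2/n_* .$$
Chebyshev's inequality finishes the proof. ∎

The remaining bounds hold with probability tending to one. Let $\hat\pi_C,\hat\pi_P$ be the empirical label frequencies. Let $O_C,O_P$ be orthonormal bases of the column spaces of $HZ_C$ and $HZ_P$. Put
$$\mathsf B=\operatorname{diag}(\hat\pi_C)^{1/2}(B/p-\mathbf 1\mathbf 1^T)\operatorname{diag}(\hat\pi_P)^{1/2}.$$
In Lemma 2 we may replace $\pi$ by $\hat\pi$, since they differ by $O_P(n_*^{-1/2})=o_P(\beta)$. It follows that $\sqrt{N_CN_P}\,O_C^TLO_P/\chi$ equals, up to $o_P(\beta)$, the compression of $\mathsf B$ to the orthogonal complements of $\sqrt{\hat\pi_C}$ and $\sqrt{\hat\pi_P}$.

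The matrix $\mathsf B$ has $K-1$ nonzero singular values, all of order $\beta$. By assumption 1, both $\mathsf B\sqrt{\hat\pi_P}$ and $\mathsf B^T\sqrt{\hat\pi_C}$ are $o_P(\beta)$. Hence every singular value of $O_C^TLO_P$ has order $g\beta/\sqrt{N_CN_P}$.

If $\pi_C^Tf=0$, then $\|HZ_Cf\|^2\asymp N_C\|f\|^2$. So $\mathcal X=HZ_CE_C^\circ$ has the same column space as $O_C$, and its $K-1$ nonzero singular values have order $\sqrt{N_C}\Delta_C$. The same holds for $\mathcal Y$. Recall that $\mathcal X\bar W\mathcal Y^T=\mathcal X\mathcal X^TL\mathcal Y\mathcal Y^T$. With $\Omega=g\beta\Delta_C\Delta_P$ and $h=1$, we obtain
$$x\asymp\sqrt{N_C}\Delta_C,\qquad y\asymp\sqrt{N_P}\Delta_P,\qquad\|\bar W\|\le C\Omega,\qquad\lambda\ge c\,xy\,\Omega .$$

Apply Theorem 1 with $\epsilon=6/(M_CM_P)$, so that the two definitions of $\ell$ agree. The entries of $\mathcal X$ and $\mathcal Y$ are at most $2\kappa$ in absolute value, and $\|L\|_F\le\|L\mathbf 1\|$. Hence $\omega\ge\xi$.

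Writing $d_j$ for the column degrees,
$$\|L^T\mathbf 1\|^2\le\sum_j\frac{d_j^2}{(d_j+\tau_p)(1\vee\tau_c)}\le\min(\hat m,N_C).$$
Similarly $\|L\mathbf 1\|^2\le\min(\hat m,N_P)$. Both bounds are $O(g^2/n_*)$, and $\ell\le n_*\le g$, so $\omega\le Cg\sqrt{\ell/n_*}$. Consequently
$$\psi\le\frac{C\Omega}{\beta\rho^2}\sqrt{\ell/n_*}\le c'\rho\,\Omega,$$
where $c'$ is arbitrarily small when the constant in assumption 3 is large.

Since $\sqrt{s_CN_C}\le Cx/\rho$ and $\sqrt{s_PN_P}\le Cy/\rho$, assumption 2 of Theorem 1 holds. Finally, $\Gamma_C\ge c\Delta_C\to\infty$ and $\Gamma_P\ge c\Delta_P\to\infty$. Theorem 1(b) gives the result. ∎

### S3. Proof of Theorem 3

Let $\beta_0=\max_{a,b}|B_{ab}-p|$. By (G), for $f,q\in[\min B,\max B]$,
$$\operatorname{kl}(f\|q)\asymp(f-q)^2/p,\qquad|\operatorname{logit}f-\operatorname{logit}q|\le C|f-q|/p\le C' .$$
In particular, $I\asymp N_CN_P\beta_0^2/p$.

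**Lemma 3.** *Let $\hat f$ be the average of $k$ independent Bernoulli variables, with $\mathbb E\hat f=f$. If $f,q\in[\min B,\max B]$ and $\alpha\in(0,1)$, then*
$$\mathbb E\exp\{(1-\alpha)k\operatorname{kl}(\hat f\|q)\}\le2\alpha^{-2}\exp\{C_\alpha k(f-q)^2/p\}.$$

*Proof.* With $\theta=\operatorname{logit}f-\operatorname{logit}q$,
$$\operatorname{kl}(\hat f\|q)=\operatorname{kl}(\hat f\|f)+\operatorname{kl}(f\|q)+(\hat f-f)\theta .$$
Convex duality gives $(\hat f-f)t\le\operatorname{kl}(\hat f\|f)+f(e^t-1-t)$ for all $t$. Taking $t=\theta/\alpha$ yields
$$\operatorname{kl}(\hat f\|q)\le(1+\alpha)\operatorname{kl}(\hat f\|f)+C_\alpha(f-q)^2/p .$$
The Chernoff–Hoeffding bound gives $\mathbb P(k\operatorname{kl}(\hat f\|f)\ge t)\le2e^{-t}$, also for unequal means. Integrating this tail gives $\mathbb E\exp\{(1-\alpha^2)k\operatorname{kl}(\hat f\|f)\}\le2\alpha^{-2}$, which proves the lemma. ∎

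**Lemma 4.** *Let $\hat z,\hat w$ be functions of the labels and the text that differ from $z,w$ on fractions $o_P(1)$. For $q\in\{q^0,q^C,q^P\}$,*
$$\ln\frac{P_{\hat z,\hat w,B}(A)}{P_{\hat z,\hat w,q}(A)}=J(q)+o_P(I).$$

*Proof.* The entry $(i,j)$ contributes
$$\operatorname{kl}(B_{\hat z_i\hat w_j}\|q_{\hat z_i\hat w_j})+(A_{ij}-B_{\hat z_i\hat w_j})\theta_{ij},$$
where $\theta_{ij}=O(\beta_0/p)$ is a difference of logits. The first terms sum to $J(q)+o_P(I)$ because the class frequencies converge.

Condition on the labels and the text. The second term has mean zero when both labels are correct, and mean $O(\beta_0^2/p)$ for the other $o_P(N_CN_P)$ pairs. The sum of these terms has variance $O(I)$, and $I\to\infty$. ∎

*Step 1: the topics.* Standardize the aligned words. By Bernstein's inequality, each sample mean and second moment is within $c\vartheta$ of its expectation, except with probability $Ce^{-c'N\vartheta^2}$.

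Next let $a$ be an aligned column and $b$ an unaligned one. Their sample correlation is $\langle a,Hb/\|Hb\|\rangle/\|Ha\|$, taken to be zero if $b$ is constant. Given $b$, the numerator is sub-gaussian with proxy $\kappa$. So this correlation exceeds $\vartheta$ in absolute value with probability at most $Ce^{-c'N\vartheta^2}$.

By (T1) and a union bound over $M^2$ pairs, $\mathcal V_C$ and $\mathcal V_P$ are topics with probability tending to one. Let $\hat z,\hat w$ be the oracle labelings, permuted to match $z,w$.

On this event, the other candidates are those obtained from the unaligned words alone. Call these *decoys*, and condition on the unaligned words. The decoys are then fixed labelings, and the law of all other variables is unchanged. There are at most $R_C$ decoys for the citizens and $R_P$ for the posts.

*Step 2: decoys are nearly independent of the labels.* For a candidate $u$, let $n_a$ be the size of its class $a$, and let $f_a$ be the empirical distribution of $z$ on that class. Empty classes are omitted. Let $f_a^*=\pi_C$ if $u$ is a decoy, and let $f_a^*$ be the $a$th unit vector if $u=\hat z$. Then, uniformly over candidates,
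$$\sum_an_a\|f_a-f_a^*\|_1^2=o_P(N_C). \tag{S3}$$
For $\hat z$, the sum is at most four times the number of errors. For decoys, Hoeffding's inequality and a union bound make it $O_P(\ln(N_CR_C))$, and $\ln R_C=o(N_C)$ by (T1). Define $n_b',g_b,g_b^*$ in the same way for a candidate $v$.

*Step 3: comparing scores.* The wrong pairs are of three types.

| Pair $(u,v)$ | Reference matrix $q$ | Number of pairs |
|---|---|---|
| (decoy, $\hat w$) | $q^C$ | at most $R_C$ |
| ($\hat z$, decoy) | $q^P$ | at most $R_P$ |
| (decoy, decoy) | $q^0$ | at most $R_CR_P$ |

In every row, $q_{ab}=f_a^{*T}Bg_b^*$ and $P_{u,v,q}=P_{\hat z,\hat w,q}$. By assumption, the number of pairs is at most $e^{J(q)/(1+\eta)}$.

Let $\hat p_{ab}$ be the edge density between class $a$ of $u$ and class $b$ of $v$. Then
$$\operatorname{Dev}(u,v):=\operatorname{score}(u,v)-\ln P_{\hat z,\hat w,q}(A)=\sum_{a,b}n_an_b'\operatorname{kl}(\hat p_{ab}\|q_{ab}).$$
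Given the labels and the text, the $\hat p_{ab}$ are independent with means $f_a^TBg_b$. Moreover,
$$|f_a^TBg_b-q_{ab}|\le\beta_0(\|f_a-f_a^*\|_1+\|g_b-g_b^*\|_1).$$
By (S3) and its analogue for posts, on an event of probability tending to one,
$$\sum_{a,b}n_an_b'(f_a^TBg_b-q_{ab})^2/p=o(I)$$
uniformly over wrong pairs. On this event, Lemma 3 and Markov's inequality bound the conditional probability that $\operatorname{Dev}(u,v)\ge(1-\alpha)J(q)$ by
$$\exp\{-(1-\alpha)^2J(q)+o(I)\}.$$

Choose $\alpha>0$ with $(1-\alpha)^2>1/(1+\eta)$, and recall that $J(q)\asymp I\to\infty$. A union bound shows that every wrong pair has $\operatorname{Dev}(u,v)<(1-\alpha)J(q)$ with probability tending to one. On the other hand, Lemma 4 gives
$$\operatorname{score}(\hat z,\hat w)-\ln P_{\hat z,\hat w,q}(A)\ge J(q)-o_P(I)$$
for each of the three matrices $q$. Thus $(\hat z,\hat w)$ has the strictly largest score. ∎

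### S4. Proof of Theorem 4

*Step 1: the construction.* Draw $R_C$ independent copies of the citizen labels and aligned words, with labelings $z^{(1)},\dots,z^{(R_C)}$. Place the copies in consecutive blocks of columns of $X$, and set any leftover columns to zero. Do the same independently for the posts.

Choose $(k^*,l^*)$ uniformly from $[R_C]\times[R_P]$, and generate $A$ from $z=z^{(k^*)}$ and $w=w^{(l^*)}$. Given $(k^*,l^*)$, Definition 2 holds. We may reveal all the copies, including their labelings, since they are independent of $(k^*,l^*)$.

*Step 2: a labeling is informative for few copies.* By Hoeffding's inequality, a fixed labeling is informative for a given copy with probability at most $K_C!\,e^{-2\gamma^2N_C}$. Take $k_0=\lceil\gamma^{-2}\ln\max(K_C,K_P)\rceil$. The probability that some labeling is informative for $k_0$ different copies is at most
$$K_C^{N_C}R_C^{k_0}\big(K_C!\,e^{-2\gamma^2N_C}\big)^{k_0}\to0 .$$
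The same holds for posts. So, outside an event of vanishing probability that depends only on the copies, an estimator determines a list of at most $k_0$ indices on each side. It is informative on a side only if that list contains the true index.

*Step 3: change of measure.* We use the information-spectrum argument of Verdú and Han (1994). For part 3, let $Q=P_{z,w,q^0}$, which does not depend on $(k^*,l^*)$. Let $t=(1+\eta/2)I$, and let $\mathsf L(A)$ be the list of at most $k_0^2$ pairs. Given copies outside the exceptional event,
$$\mathbb P\big((k^*,l^*)\in\mathsf L(A),\ P_{z,w,B}(A)\le e^tQ(A)\big)\le\frac1{R_CR_P}\sum_A|\mathsf L(A)|\,e^tQ(A)\le\frac{k_0^2e^t}{R_CR_P}\to0 .$$
Lemma 4, with the true labels, gives $\mathbb P(P_{z,w,B}(A)>e^tQ(A))\to0$. This proves part 3.

For part 1, also reveal $l^*$, and take $Q=P_{z,w,q^C}$, which does not depend on $k^*$. With $t=(1+\eta/2)I_C$, the same calculation gives the bound $k_0e^t/R_C+o(1)\to0$. Part 2 is symmetric. ∎
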